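# EASILY COMPUTABLE FACETS APPROXIMATE THE KNAPSACK POLYTOPE

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal cover can be lifted to a facet of the 0-1 knapsack polytope $P$ in quadratic time, but finding a most violated facet is NP-hard. We show that efficiently computable facets describe $P$ to any fixed accuracy. For every fixed $\varepsilon>0$ we give a polynomial algorithm which, for a given point $y\ge0$, returns a facet $\beta x\le\beta_0$ whose ratio $\beta y/\beta_0$ is at least $1-\varepsilon$ times the best possible. The facet has integer coefficients bounded by a polynomial in the number of variables, however large the weights are. The degrees of both polynomials depend on $\varepsilon$.

---

Facets of the knapsack polytope have long served as cutting planes for general 0-1 programs [CJP]. The classical ones are obtained from a minimal cover [B, HJP, W1] by lifting one variable at a time [P]. Zemel [Z] observed that a single dynamic program, indexed by the values of the inequality, solves the whole sequence of lifting problems. Such a facet can therefore be computed in time $O(n^2)$. He asked how far this tractability extends.

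Most of the answers have been negative. Hartvigsen and Zemel [HZ] extended polynomial recognition to integral lifted inequalities whose cover is not given, but showed that recognizing a general valid inequality is co-NP-complete. Chen and Zhu [CZ] proved that recognizing a facet is $D^p$-complete and that testing membership in $P$ is NP-complete. If some variables are first fixed at one, even computing a sequentially lifted cover inequality is NP-hard [CD]. Exact separation is NP-hard for several of the standard families [GNS, DLZ].

A cutting plane method, however, does not need a prescribed facet. It needs one that cuts off the current point about as well as any other. If valid inequalities are acceptable, the situation is well understood. Approximate separation is polynomial [IK, GLS], and there are approximate extended formulations of polynomial size [Bi]. Van Vyve observed that valid inequalities with coefficients up to $\lceil n/\varepsilon\rceil$ approximate $P$, and Faenza and Sanità [FS] refined this bound. They also showed that superpolynomially many inequalities may be needed. Coefficients up to $n^{1-\gamma}$ do not suffice for any fixed $\gamma>0$ [BM].

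These results do not give facets. Exact separation routines [Bo, KL] and tilting [ABCC, CCE] can produce facets, but have no polynomial bound. Tilting may take $n$ steps, each of which enlarges the coefficients, so that the later steps require the solution of knapsack problems with large numbers. Lifting from zero keeps the numbers small, but gives no control over the violation.

In this paper we obtain both properties. We give a polynomial approximation scheme for the most violated facet, and the facets it returns have polynomially bounded coefficients. To our knowledge, even the existence of such an approximating family of facets is new. The method is to lift almost all the variables sequentially, around several reference solutions at once, so that only a bounded number of tilts is ever needed.

Section II states the result. Section III describes the inequalities from which we start. Section IV gives the algorithms, and Section V the two main proofs. Open questions are listed in Section VI.

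## II. Preliminaries

Let $N=\{1,\dots,n\}$, let $a_j\le a_0$ be positive integers, and let

$$P=\operatorname{conv}\Big\{x\in\{0,1\}^N:\ \sum_{j\in N}a_jx_j\le a_0\Big\}.\tag{1}$$

We identify a set of items with its incidence vector, write $a(U)=\sum_{j\in U}a_j$, and call $U$ *feasible* if $a(U)\le a_0$. It is convenient to use the capacity $b=a_0+\frac12$. For $V\subseteq N$, $P_V$ is the knapsack polytope on the items of $V$.

A facet other than $x_j\ge0$ is *nontrivial*. It has the form $\beta x\le\beta_0$ with $\beta\ge0$ and $\beta_0>0$. For $y\ge0$ let

$$\nu(y)=\min\{t\ge 0: y\in tP\}=\max\{\beta y/\beta_0:\ \beta x\le\beta_0\text{ a nontrivial facet of }P\}.$$

**Theorem 1:** For every $0<\varepsilon<1$ there is a constant $C$ such that the following hold for every knapsack polytope (1).

(i) Given a rational $y\ge0$, one can compute in polynomial time a nontrivial facet of $P$ with integer coefficients, $\beta_0\le Cn^C$, and $\beta y\ge(1-\varepsilon)\nu(y)\beta_0$.

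(ii) The facets with integer coefficients and right-hand side at most $Cn^C$ define a polyhedron contained in $(1-\varepsilon)^{-1}P$.

(iii) Given a rational objective $c\ge0$, one can compute in polynomial time a list of facets which, together with $0\le x\le1$, gives a linear program of value at most $(1+\varepsilon)\max\{cx:x\in P\}$.

Throughout, $\varepsilon$ is fixed. A number is *bounded* if it is at most a function of $\varepsilon$. A rational vector is *small* if its numerators and a common denominator are at most a polynomial in $n$, which may depend on $\varepsilon$.

For small vectors $\beta$ and $d$, dynamic programming finds in polynomial time the least weight of a set with each possible pair of values $(\beta x,dx)$. This also works for signed weights. We can therefore optimize a small objective. We can also find how far a small valid inequality can move in a small direction before it becomes invalid, and which point blocks it.

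We use two standard tools. The first is Padberg's procedure, implemented by Zemel's recursion, which applies to any integral starting inequality.

**Proposition 1 [P, Z]:** A nontrivial facet of $P_V$ with integer coefficients and right-hand side $\beta_0$ can be extended to a facet of $P$, with nonnegative integer coefficients and the same right-hand side, in time polynomial in $\beta_0$ and the input size.

The second is tilting [ABCC, CCE], in a form that keeps track of sizes.

**Proposition 2:** Let $\beta x\le\beta_0$ be small, valid for $P_V$ and violated by $y$. Let $Y$ be a set of feasible sets at which it is tight. Suppose that
$$L=\{(d,d_0):dx=d_0\text{ for all }x\in Y\}$$
has bounded dimension and that a small basis of $L$ is given. Then a small facet of $P_V$ violated by $y$ can be found in polynomial time.

**Proof:** The point $x^0$ with all coordinates $1/(n+1)$ is interior to $P_V$. If $\dim L\ge2$, combine two basis vectors into a nonzero small $(d,d_0)\in L$ with $dx^0=d_0$. Choose its sign so that $dy\ge d_0$.

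Since $dx-d_0$ takes both signs on $P_V$, a move along $(d,d_0)$ is blocked by some feasible set. Move there and add that set to $Y$. The violation does not decrease, $\dim L$ drops by one, and all sizes grow at most polynomially. After a bounded number of steps $\dim L=1$, and the inequality is a facet. []

## III. Properties of the Starting Inequalities

From now on $1/\varepsilon$ is an integer, at least 20. We first reduce to a bounded number of heavy items, using the grouping idea of [FL].

**Lemma 1:** Fix a positive function $\delta^*(\cdot)$. Given $y\ge 0$ with $1+12\varepsilon\le\nu(y)\le2$, one can compute $1/\varepsilon$ vectors $y'\ge0$, one of which has the following properties.

(a) $\nu(y')\ge1+5\varepsilon$.

(b) For some bounded $m_0$, the support of $y'$ consists of at most $m_0$ *heavy* items, and of *light* items with $a_j\le\delta^*(m_0)b$.

(c) Every nontrivial facet of $P$ satisfies $\beta y\ge\beta y'-\varepsilon\beta_0$.

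**Proof:** Take a rapidly decreasing sequence $\tau_0=\varepsilon,\tau_1,\dots$ of reciprocals of integers. For some $i<1/\varepsilon$, the items with weights in $(\tau_{i+1}b,\tau_ib]$ contribute at most $2\varepsilon$ to $\beta y/\beta_0$ for a facet attaining $\nu(y)$. Try every $i$, and set $y'_j=0$ on this range. On the lighter items set $y'_j=y_j$.

Let $t=1/\tau_i$ and $\eta=\varepsilon/t$. A feasible set has at most $t$ items heavier than $\tau_ib$, so $y$ sums to at most $2t$ on these items. Keep $y_j$ for those with $y_j\ge\varepsilon\eta$. Sort the others by increasing weight and cut them into groups $G_1,\dots,G_q$ with $\eta\le y(G_l)\le(1+\varepsilon)\eta$, leaving a remainder of mass less than $\eta$. Let $c_l$ be the first item of $G_l$. Put $y'_{c_l}=\eta$, and put $y'_j=0$ on the rest of these items. Then (b) holds if $\tau_{i+1}$ is small enough.

Write $y'/\nu(y')$ as a convex combination of feasible sets. In each set delete $c_1$, and replace $c_{l+1}$ by a random member of $G_l$, chosen proportionally to $y$. The sets stay feasible. The last group and the remainder have mass at most $3\eta$. Hence $\nu(y)-2\varepsilon\le(1+\varepsilon)\nu(y')+3\eta$, which gives (a).

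For (c), let $j$ have the least coefficient $\alpha_l$ in $G_l$. Some tight feasible set contains $j$, and any of $c_1,\dots,c_l$ outside that set can replace $j$. So at most $t$ of $\beta_{c_1},\dots,\beta_{c_l}$ exceed $\alpha_l$. If $\Sigma_l$ is the sum of the $t$ largest of these numbers, padded with zeros, it follows that $\beta_{c_l}\le\alpha_l+\Sigma_l-\Sigma_{l-1}$. Summing, $\eta\sum_l\beta_{c_l}\le\eta\sum_l\alpha_l+\eta t\beta_0$, which gives (c). []

We now write $y$ for $y'$ and delete the items outside its support. Our goal is a small facet of some $P_V$ that is violated by $y$. If some $y_j>1$, the inequality $x_j\le1$ will do, so assume $y\le1$.

A *profile* consists of disjoint sets of items $B$ and $S$, with all heavy items in $B$, coefficients $\beta_j\ge0$ for $j\in B$, an ordering of $S$, and a concave function

$$F(t)=\min_{1\le c\le K+1}\ell_c(t),\qquad \ell_c(t)=u_c+\lambda_ct\qquad(t\ge0).$$

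The slopes $\lambda_1,\dots,\lambda_K$ are positive, and the last line, the *cap*, is horizontal. Every feasible $\sigma\subseteq B$ defines an *obstacle* $(t_\sigma,g_\sigma)=(b-a(\sigma),\,1-\beta(\sigma))$. We require that $F(0)\ge-1$, that $F$ be constant for $t\ge a(S)$, and that

$$F(t_\sigma)\le g_\sigma\quad\text{for every obstacle.}\tag{2}$$

*Piece* $c$ is the interval on which $F=\ell_c$. Lay the items of $S$ along the axis in their order, item $j$ occupying an interval of length $a_j$. Its *worth* $v_j$ is the increase of $F$ over this interval. By concavity,

$$v(U)\le F(a(U))-F(0)\qquad(U\subseteq S).\tag{3}$$

Thus $\sum_B\beta_jx_j+\sum_Sv_jx_j\le1-F(0)$ is valid. It is violated by $y$ when the *value* of the profile,
$$F(0)+\sum_B\beta_jy_j+\sum_Sv_jy_j,$$
exceeds 1. By (3), the value is largest when $S$ is ordered by decreasing $y_j$. It then equals

$$\sum_B\beta_jy_j+\int_0^1F\big(a(\{j\in S:y_j>z\})\big)\,dz.\tag{4}$$

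A profile is *regular*, with parameters $H,\gamma,\delta$, if the following hold.

**(R1)** $\lambda_c\ge(1+H)\lambda_{c+1}$ for $c\le K$.

**(R2)** For each $c\le K$, the obstacle $(t_c,g_c)$ of some set $\sigma_c$ lies on $\ell_c$, and piece $c$ contains $[t_c-\gamma/\lambda_c,\ t_c+\gamma/\lambda_c]$.

**(R3)** Every other obstacle satisfies $g_\sigma\ge F(t_\sigma)+\gamma$.

**(R4)** $\lambda_ca_j\le2\delta$ whenever the interval of $j$ meets piece $c$.

**(R5)** The $\beta_j$, $j\in B$, have a bounded common denominator. So does $F(0)$ if $K=0$.

**Theorem 2:** Prescribe $\delta$ as any positive function of $\varepsilon$, $H$, $\gamma$ and an upper bound $m$ on $|B|$. If the function $\delta^*$ of Lemma 1 is small enough, a regular profile of value at least $1+\varepsilon$ can be computed in polynomial time. Here $K\le1/\varepsilon+2$, and $m$, $1/H$, $1/\gamma$ are bounded. We may take $1/H$ to be an integer, at least 10.

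The proof is given in Section V.

## IV. The Algorithms

If $K=0$, Proposition 2 applies directly, with $V=B$ and $Y=\emptyset$. So let a regular profile with $K\ge1$ be given. Near the obstacle $(t_c,g_c)$, the items of piece $c$ are interchangeable at the rate $\lambda_c$ per unit of weight. We shall lift them there, and show that their coefficients remain close to their worths.

We choose reciprocals of integers $\mu$, $h$, $\delta$, in this order. Each is sufficiently small in terms of $\varepsilon,m,H,\gamma$ and the preceding ones. Constants in $O(\cdot)$ depend only on $\varepsilon,m,H,\gamma$. The symbol $o(1)$ denotes a quantity that tends to zero with $\delta$ when the other constants are fixed. Put

$$\Delta=100/h,\qquad \xi=h\delta/(10n^2),\qquad Z_c=\sqrt\mu/\lambda_c,\qquad f_c(z)=\min\{\sqrt{zZ_c}/h,\ \gamma/\lambda_c\}.$$

Ties between equal weights are broken once and for all.

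### IV. 1. The Preprocessing Phase

**Step A: Classes.** For $c\le K$, the class $C_c$ consists of the items that lie inside piece $c$ and satisfy $\lambda_ca_j\ge\delta/n$. Discard the other items of $S$.

Let $w_c$ be the least number such that, for every $z\ge w_c$, the items of $C_c$ of weight at most $z$ weigh at least $f_c(z)$ in total. By (R2) and (R4), $\delta/n\le\lambda_cw_c\le2\delta$. Discard the items of $C_c$ of weight less than $w_c$. They weigh at most $f_c(w_c)=o(1)/\lambda_c$.

Rank the classes $1,\dots,K$ by increasing $w_c$, and put $\omega_c=(K\Delta)^{\operatorname{rank}(c)}w_c$. The *zone* of $c$ is the interval $[w_c,\Delta\omega_c]$.

**Step B: Anchors.** Group the items of all classes into buckets by their weights, using the ranges $[(1+h)^i,(1+h)^{i+1})$. Let $M=2\Delta(K\Delta)^K$. From each bucket whose range meets a zone, remove the $KM$ lightest and the $KM$ heaviest items, or all items if there are fewer than $2KM$.

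If the bucket is still nonempty, give two sets of *guards* to each class $c$ whose zone it meets. The out-guards are taken from the removed lightest items, and the in-guards from the removed heaviest. Each set has total weight in $[\Delta\omega_c,3\Delta\omega_c]$. Discard the unused removed items.

Next take from the lightest other items of $C_c$ two sets of *base items*, one labelled out and one labelled in. Each has total weight in $[20\Delta\omega_c,21\Delta\omega_c]$.

Guards and base items are called *anchors*, and their number is bounded. For $z\ge\omega_c/2$ we have $f_c(w_c)\le f_c(z)/7$. Also, any bounded number of original items of $C_c$ of weight at most $z$ weigh $o(f_c(z))$. So the non-anchor items of $C_c$ of weight at most $z$ still weigh at least $f_c(z)/2$. The same estimate shows that each base item weighs at most $\omega_c$.

**Step C: Piles.** Take the lightest non-anchor items of $C_c$ until their total weight reaches $\gamma/(4\lambda_c)$. Deal them cyclically into three piles: one labelled out, one labelled in, and one spare. Then

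$$\text{for }z\ge\omega_c/2,\text{ the items of weight}\le z\text{ in each pile weigh at least }f_c(z)/20.\tag{5}$$

**Step D: Reference sets.** Let $X_c$ consist of $\sigma_c$, the classes $C_1,\dots,C_{c-1}$, and the in-items of $C_c$. Scan the unlabelled items of $C_c$ by decreasing weight. Label an item in if $X_c$ stays feasible, and out otherwise.

The weight of $C_1\cup\dots\cup C_{c-1}$ differs from the left end of piece $c$ by $o(1)/\lambda_c$. By (R2), $X_c$ is therefore feasible at the start of the scan, and some item is refused. Moreover, the non-anchor in-items outside the piles weigh at least $\gamma/(2\lambda_c)$, and so do the corresponding out-items.

Let $j$ be the lightest refused item. All lighter spare items were accepted, so they weigh less than $a_j$ in total. By (5) with $z=a_j/2$, this forces $a_j\le\omega_c$. Hence the slack $r_c=b-a(X_c)$ lies in $[0,\omega_c]$.

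**Step E: Buffers.** For $0\le c\le K$, the items of *type* $c$ are the out-items of $C_c$ and the in-items of $C_{c+1}$. An item of type $c$ belongs to $X_i$ exactly when $i>c$.

For $1\le c<K$, order the non-anchor items of type $c$ by increasing weight. *Buffer* $c$ is the longest final segment of weight at most $\mu/\lambda_c$. If that segment is empty, the buffer is the last item alone. By Step D, the buffer comes after all the pile items of $C_c$ and $C_{c+1}$.

For $j$ in buffer $c$, let $q_j$ be $\min\{\lambda_ca_j,\mu\}$ rounded down to a multiple of $\xi$. The $q_j$ are nondecreasing along the buffer, and their sum lies in $[\mu/3,\mu]$. Define

$$\bar\beta_j=(1-H/4)q_j,\qquad I_j=[\bar\beta_j-Hq_j/10,\ \bar\beta_j+Hq_j/10].$$

The last $M'$ items of a buffer, or all of them if there are fewer, are its *adjusters*. The bounded number $M'$ is specified in Section V.

**Step F: Nominal coefficients.** On $B$, let $\bar\beta$ be the coefficients of the profile. For an item of $C_c$ outside the buffers put $\bar\beta_j=\rho_ca_j$, multiplied by $1-h$ for an out-guard and by $1+h$ for an in-guard. Here $\rho_1=\lambda_1$, and $\rho_{c+1}$ is determined by the equation $\bar\beta(X_{c+1})=\bar\beta(X_c)$.

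If every item of $C_i$ had the coefficient $\lambda_ia_j$, each $X_c$ would have total coefficient $1-F(0)+o(1)$, by (R2). The buffers change these totals by $O(\mu)$. In the equation for $\rho_{c+1}$, this unknown multiplies a weight of at least $\gamma/(3\lambda_{c+1})$. By induction,

$$\rho_c=(1+O(\mu))\lambda_c,\qquad \bar\beta(X_c)=1-F(0)+o(1).$$

In particular, by (R1) and (R4), every $j$ in buffer $c$ satisfies

$$I_j\subseteq[(1+H/10)\rho_{c+1}a_j,\ (1-H/10)\rho_ca_j].\tag{6}$$

### IV. 2. Lifting Around Several Reference Sets

Let $V$ be the union of $B$ and the classes. The anchors are *present* from the beginning. The other items of the classes become present one at a time, in order of increasing weight.

*Scenario* $c$ concerns the sets obtained from $X_c$ by flipping a set $T$ of present items. The items of $B$ are never flipped. Put $\chi_j=-1$ for $j\in X_c$ and $\chi_j=1$ otherwise, and write

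$$a^c(T)=\sum_{j\in T}\chi_ja_j,\qquad\beta^c(T)=\sum_{j\in T}\chi_j\beta_j .$$

Once scenario $c$ has been started, it has a variable $s_c$ and imposes the constraints

$$\beta^c(T)\le s_c\quad\text{for every set }T\text{ of present items with }a^c(T)\le r_c.\tag{7}$$

The *state* consists of the coefficients of $B$ and of the present items, together with the $s_c$. Items not yet present keep their nominal coefficients. The algorithm *records* certain equations satisfied by the state. It maintains an integer basis of the space $L$ of directions that preserve them.

To *raise* an item $j$ of type $c$ is to give it the largest coefficient allowed by the started scenarios $i\le c$. To *lower* it is to give it the least coefficient allowed by the started scenarios $i>c$. These are the usual up- and down-lifting steps [W2]. In both cases we record one tight constraint (7) that contains $j$, and extend each basis vector by the unique entry that preserves it. The *home* of $j$ is scenario $c$ if it is raised, and scenario $c+1$ if it is lowered.

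The scenarios must end with the same right-hand side, and this is the purpose of the buffers. Put

$$D_c=\beta(X_{c+1})+s_{c+1}-\beta(X_c)-s_c .$$

Among the items of the classes, only those of type $c$ affect $D_c$. Buffer $c$ is *open* from the arrival of its first item until its last item has been treated. Its *room* $R_c$ is the sum of $Hq_j/10$ over its items not yet present.

The *watched* variables are the $s_c$ and the coefficients of $B$, of the anchors, and of the present adjusters. Let $k$ be the total number of items of $B$, anchors and adjusters. For $d\in L$, let $D_c(d)$ be the rate of change of $D_c$ along $d$, and put

$$\|d\|=2k\,\max\Big\{\max_{i\text{ watched}}\frac{|d_i|}{\xi},\ \max_{c\text{ open}}\frac{|D_c(d)|}{R_c}\Big\}.$$

A *tilt* is available if, for some basis vector $d$, motion along $d$ or $-d$ is blocked by a constraint (7) at a finite step length of at most $1/\|d\|$. (We read $1/0$ as $\infty$.) The tilt moves the state there, records the blocking constraint as an equation, and updates the basis by elimination.

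**Algorithm Lift and Tilt**

Input: the result of the preprocessing phase.

Output: an inequality on $V$, and the recorded equations.

Begin Lift and Tilt

Give all items their nominal coefficients, rounding those of the anchors down to multiples of $\xi/2$. Take as basis the unit vectors of $B$ and of the anchors.

For each non-anchor item $j$ of the classes, by increasing weight, with $c$ denoting its type:

1. Start, in order of rank, each scenario $i$ not yet started with $w_i\le a_j$. Give $s_i$ the least value allowed by (7), record one tight constraint, and extend the basis vectors so as to preserve it.

2. Make $j$ present, as follows.
   - (a) If $j$ is in no buffer, raise it if $j\in C_c$, and lower it if $j\in C_{c+1}$.
   - (b) If $j$ is in a buffer and is not an adjuster, raise it if $D_c\le0$, and lower it otherwise.
   - (c) If $j$ is an adjuster, choose $\beta_j\in I_j$ to minimize $|D_c|$, and add its unit vector to the basis. If $j$ is the last item of its buffer, record $D_c=0$ and update the basis.

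3. Tilt as long as a tilt is available.

Output $\beta$ and $\beta_0=\beta(X_1)+s_1$.

End Lift and Tilt.

**Theorem 3:** Let the profile be regular and of value at least $1+\varepsilon$, with $\mu,h,\delta$ chosen as above. Then Lift and Tilt runs in polynomial time. Its output is small, valid for $P_V$, and violated by $y$. The sets $X_c\triangle T$ of the recorded constraints (7) form a set $Y$ as required in Proposition 2.

The proof is given in Section V.

### IV. 3. Computing a Violated Facet

**Algorithm Separate**

Input: a nonzero point $y\ge0$.

Output: a facet of $P$.

Begin Separate

1. Using $\max_jy_j\le\nu(y)\le\sum_jy_j$, list polynomially many multiples of $y$, one of which has $1+12\varepsilon\le\nu\le(1+12\varepsilon)(1+\varepsilon)$.

2. For each multiple, and each vector supplied for it by Lemma 1, apply in turn Theorem 2, Lift and Tilt, Proposition 2 and Proposition 1. In the two trivial cases noted above, omit the unnecessary steps.

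3. Abort any run that fails or exceeds the time and size bounds of a correct run. Among the facets obtained, output one that maximizes $\beta y/\beta_0$.

End Separate.

**Proof of Theorem 1:** A completed run supplies $n$ affinely independent tight points: those of $Y$, and one for each step of Proposition 1. Validity can be tested by dynamic programming. Thus every output can be checked to be a facet.

For the correct multiple and vector, the run gives a small facet with $\beta y'>\beta_0$. By Lemma 1(c), the corresponding multiple of $y$ has ratio at least $1-\varepsilon$. For the original point, therefore,

$$\frac{\beta y}{\beta_0}\ge\frac{1-\varepsilon}{(1+12\varepsilon)(1+\varepsilon)}\,\nu(y)\ge(1-14\varepsilon)\nu(y).$$

Rescaling $\varepsilon$ proves (i). (For $y=0$, use any nonzero point instead.) Part (ii) follows at once.

For (iii), let $z^*>0$ be the optimum. By [IK], compute $z$ with $z^*\le z\le(1+\varepsilon)z^*$. Every point of $\{0\le x\le1,\ cx\ge(1+2\varepsilon)z\}$ has $\nu\ge1+2\varepsilon$, so (i) returns a facet that cuts it off. The ellipsoid method [GLS] then finds polynomially many facets that cut off this whole set. Rescale $\varepsilon$ again. []

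## V. Proofs of Theorems 2 and 3

### V. 1. Proof of Theorem 2

To *cut out* an item of $S$ is to delete its interval and close up the graph of $F$, keeping $F(0)$ and the slopes. If the item is moved to $B$ with $\beta_j=v_j$, we get a profile of the same value. Indeed, $F$ increases by at most $F(t)-F(0)$ on any set of measure $t$, and this gives (2). If the item is discarded, the value drops by at most $v_j$.

Except where stated, $S$ is ordered by decreasing $y_j$. By (4), raising $F$ then cannot decrease the value.

**A first profile.** Let $\beta^*x\le1$ attain $\nu(y)$. Let $B$ consist of the heavy items and the light items with $\beta^*_j>\varepsilon$. There are fewer than $1/\varepsilon$ of the latter, since any $1/\varepsilon$ light items fit together. Let $S$ contain the other items, and let $F^*(t)$ be the optimum of the fractional knapsack problem on $S$ with profits $\beta^*$ and capacity $t$.

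The greedy solution has at most one fractional item, so $F^*-\varepsilon$ satisfies (2). By (4), its value is at least $\nu(y)-\varepsilon$. Both facts survive linear interpolation at the endpoints of the items.

We can therefore enumerate the polynomially many choices of $B$. For each, a linear program maximizes (4) over $\beta_B\ge0$ and the nondecreasing concave interpolants with $F(0)=-\varepsilon$, subject to (2).

Take the best solution. Replace $F$ by its chords between the heights $-\varepsilon,0,\varepsilon,\dots$, up to $\min\{1,F(a(S))\}$. If $F(a(S))>1$, prolong the last chord to $a(S)$. Condition (2) is preserved, since no obstacle is higher than 1. We obtain a profile of value at least $1+3\varepsilon$, with at most $K_0=1/\varepsilon+2$ sloped lines.

**Constants.** We improve the profile in at most $R$ rounds, where

$$\gamma_0=\frac{\varepsilon}{K_0},\qquad R=K_0+\frac4{\gamma_0}+2,\qquad\varepsilon_1=\frac{\varepsilon}{20R},\qquad\eta=\frac{\varepsilon_1}{K_0+2/\varepsilon_1}.$$

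Given a bound $m$ on $|B|$, choose an integer $W\ge(m2^{m+1}+2K_0+4)/\varepsilon_1$, and put $\theta=1/(10W)$. Choose $H$, the reciprocal of an integer, with $(1+H)^{3\cdot4^m}\le1+\theta$. Put $\gamma=H/(32W^2)$, take the prescribed $\delta$ (we may assume $\delta\le1$), and put

$$\delta_1=\delta\min\{\theta,\gamma_0/4\},\qquad\delta_0(m)=\eta\delta_1/3 .$$

Only finitely many values of $m$ can arise in $R$ rounds. We take $\delta^*$ less than half of every $\delta_0(m)$ that can arise, and so small that the light items of $B$ always fit together.

A round has four steps.

**Step 1.** Beyond $b$ the slope of $F$ is at most $2/b$. Hence the items of worth more than $2\delta^*$ start before $b$, and have total worth at most 3.

Let $d_1=1$ and $d_{i+1}=\delta_0(|B|+\lceil3/d_i\rceil)$. For some $i\le3/\varepsilon_1$, the items with worth in $(d_{i+1},d_i]$ have total worth at most $\varepsilon_1$. Discard them, and move the items of larger worth to $B$. For the rest of the round use the constants that belong to $m=|B|+\lceil3/d_i\rceil$, where $|B|$ is the size before this move. Every item of $S$ now has worth at most $\delta_0$.

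**Step 2.** Discard the items that do not lie inside one sloped piece. Group the items of each piece into *blocks* according to $\lfloor y_j/\varepsilon_1\rfloor$. Discard the blocks of worth less than $\eta$. The loss is at most $2\varepsilon_1$. Keep only the lines of the remaining pieces, numbered by decreasing slope, and the cap.

The *sorted order* of $S$ lists each block by increasing weight. Let $\pi_j$ be the starting position of $j$ in that order. Call $j$ *hard* if $a_j\ge\delta\pi_j$. Call a slope $\lambda$ a *barrier* if $\delta_1\le\lambda a_j\le2\delta_1$ for some hard $j$.

**Step 3.** Number the items of $B$ from 1, and replace $\beta_j$ by $(2^m\lceil W\beta_j/2^m\rceil+2^{j-1})/W$. Lower $F$ by $\varepsilon_1$ to restore (2), and call the result $F_0$. The heights of the obstacles are now distinct multiples of $1/W$.

Call a slope *admissible* if it is a power of $1+H$ and differs by a factor of at least $1+H$ from every positive slope of a segment joining two obstacles. Each segment excludes at most two powers. So consecutive admissible slopes differ by a factor of at most $1+\theta$. Moreover,

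$$\text{a line of admissible slope through one obstacle misses all others vertically by at least }H/(2W).\tag{8}$$

Round each positive slope down to an admissible one, keeping the intercepts. Lower the cap if necessary, so that $F$ is constant beyond $a(S)$. The new function is at least $(1-\theta)F_0-\theta$.

Finally, for $c=1,\dots,K+1$, lower line $c$ by an amount $\Lambda_c\in[2c/W,(2c+1)/W)$, so that its intercept becomes an odd multiple of $1/(2W)$.

**Step 4.** During this step, a cap that is higher than 1 is kept equal to $\min_{c\le K}\ell_c(a(S))$. This does not affect (2). An obstacle is *private* to a line if it lies strictly below all the other lines.

Treat the sloped lines in turn. Increase the slope of the line through consecutive admissible values, as long as (2) holds. Then raise its intercept until it touches a private obstacle.

Initially, and after each change, test the following conditions in order. If one of them applies, it ends the round.

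(a) Some sloped line has no private obstacle, or $F$ increases by less than $\gamma_0$ on its piece. Delete the line. In the second case also lower all the other lines by $\gamma_0$. Condition (2) is preserved.

(b) Some line has a barrier slope. Pass to the sorted order, and move to $B$ a bounded number of items of total worth at least $\gamma_0/2$.

If neither ever applies, pass to the sorted order and output the profile.

We check that (b) can be carried out. Let $\lambda$ be the slope and $j$ the hard item. The line has a private obstacle, so its piece starts at height at most 1, and hence at a position at most $2/\lambda$. Thus $[0,3/\lambda]$ contains a part of the piece on which $F$ increases by $\gamma_0$.

The block of $j$ has weight at least $\eta a_j/\delta_0\ge3/\lambda$. So the items of that block from $j$ onward cover $[\pi_j,3/\lambda]$. Each has weight at least $\delta_1/\lambda$, so at most $3/\delta_1+1$ of them are needed. Their worth is at least $\gamma_0-\lambda\pi_j\ge\gamma_0-2\delta_1/\delta\ge\gamma_0/2$.

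**Losses and termination.** When we pass to the sorted order, every sloped line has a private obstacle, so its intercept is at most 1. On $[0,a(S)]$, $F$ is then a linear function plus a nondecreasing function of total increase at most 2. (Take the linear part to be zero if the cap is at most 1, and to have the least positive slope otherwise.) The linear part contributes the same value in every order, and $y$ varies by at most $\varepsilon_1$ on a block. So sorting loses at most $2\varepsilon_1$.

Apart from the lowering in (a), a round therefore decreases $\min\{\text{value},2\}$ by at most $10\varepsilon_1$. The same bound holds for $F(0)$.

Case (a) occurs at most $K_0$ times. The light items of $B$ fit together, so by (2) their coefficients sum to at most 2. Coefficients in $B$ never decrease, so case (b) occurs at most $4/\gamma_0$ times. Hence we stop within $R$ rounds, with value at least $1+\varepsilon$ and with $F(0)\ge-3\varepsilon$ throughout. All slopes in Step 4 lie between $\eta/(2a(N))$ and 4, so each round takes polynomial time.

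**Regularity.** At the end, each sloped line touches a private obstacle, since raising the other lines preserves this property. The slopes are therefore distinct powers of $1+H$, which gives (R1) after renumbering. Property (R3) follows from (8) and from the position of the cap. Property (R5) is clear.

An intercept is raised only when the next admissible slope violates (2), so it is raised by at most $2\theta$. It started at least $1/(2W)$ below $g_c$. Hence $\lambda_ct_c\ge1/(4W)$.

Put $\gamma'=H/(2W)$. By (8), the obstacle $(t_c,g_c)$ lies at least $\gamma'$ below every other line. So piece $c$ extends at least $\gamma'/\lambda_c$ to the right of $t_c$.

Let $t'$ be the left end of the piece. If $t'\le t_c/2$, then $\lambda_c(t_c-t')\ge1/(8W)$. Otherwise $\lambda_{c-1}t'\le2$ gives $\lambda_{c-1}\le4/t_c\le16W\lambda_c$. Since $\lambda_{c-1}(t_c-t')\ge\gamma'$, we get $\lambda_c(t_c-t')\ge\gamma$. This proves (R2).

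For (R4), let the interval of $j$ meet the piece of a line of slope $\lambda$. If $\pi_j>b$, then $\lambda a_j\le2\delta^*$. If $\pi_j\le b$ and $j$ is not hard, then $\lambda a_j\le\delta\lambda\pi_j\le2\delta$.

Suppose finally that $j$ is hard. Use the numbering of Step 2, and let $j$ lie in piece $i$ of $F_0$. Each line $c\ge i$ began with $\lambda_ca_j\le\delta_0$ and never reached a barrier. So it ends with $\lambda_ca_j<\delta_1$. In particular, at the end,

$$\ell_i(\pi_j)\le F_0(\pi_j)-\Lambda_i+2\theta+\delta_1/\delta\le F_0(\pi_j)-\Lambda_i+3\theta .$$

Line $i$ has a private obstacle, so $F_0(\pi_j)\le2$. For $c<i$ we therefore have

$$\ell_c(\pi_j)\ge F_0(\pi_j)-3\theta-\Lambda_c>\ell_i(\pi_j),$$

because $\Lambda_i-\Lambda_c\ge1/W>6\theta$. If such a line ends with $\lambda_ca_j\ge\delta_1$, it is steeper than $\ell_i$ and lies above it from $\pi_j$ onward. Its piece then misses $j$. This proves (R4). []

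### V. 2. Proof of Theorem 3

Call a state *good* if it satisfies (7) and the recorded equations, and in addition:

- the coefficients of $B$ and of the anchors are within $\xi$ of their nominal values;
- each present adjuster has its coefficient within $\xi$ of $I_j$;
- $s_c\le4\rho_c\omega_c$ for each started scenario.

We measure deviations from proportionality by

$$p^c(T)=\beta^c(T)/\rho_c-a^c(T),$$

and write $p^c_j$ for $p^c(\{j\})$. Call $j$ *foreign* to $c$ if $p^c_j\le-6ha_j$. In a good state, the anchors of the other classes are foreign to $c$ by (R1), and the present adjusters are foreign by (6). Note that $n\xi\le h\rho_cw_c/5$ for every $c$.

Fix a good state and a started scenario $c$. We drop the index $c$ from $p,\rho,\omega,r$. By (7), for any $e\ge\omega$,

$$-e\le a^c(T)\le0\quad\text{implies}\quad p(T)\le5e.\tag{9}$$

The next lemma is an exchange argument, in the spirit of proximity proofs such as [EW].

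**Lemma 2:** Let $\omega\le e\le Z$ and $0\le\alpha\le1$. Suppose that $E$ is a set of present items, each of weight at most $e$, in which the items of each sign $\chi$ weigh at least $5Z$. Suppose also that $p(U)\ge-\alpha a(U)-\omega$ for all $U\subseteq E$. If $T$ consists of present items of weight at most $Z$, and $|a^c(T)|\le Z$, then
$$p(T)\le\alpha|a^c(T)|+13e.$$

**Proof:** Let $z=a^c(T)$. By (9) we may assume $z\notin[-e,0]$. Let $E'$ consist of the items of $E$ whose sign is opposite to that of $z$.

Suppose first that $E'\setminus T$ weighs at least $|z|$. Add its items to $T$ until the signed weight lies in $[-e,0]$. The added weight is at most $|z|+e$, so (9) gives $p(T)\le\alpha|z|+7e$.

Otherwise $T\cap E'$ weighs more than $4Z$. Then so do the items of $T$ that have the sign of $z$. Choose some of the latter with total weight in $[2Z,3Z]$. Add items of $T\cap E'$ to them until we have a set $U$ with $a^c(U)\in[-e,0]$. Then $p(U)\le5e$.

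The set $T\setminus U$ has signed weight in $[z,z+e]$. The items of $E'$ in $U$ weigh at least $2Z$ if $z>0$, and at least $Z$ if $z<0$. So either (9) or the first case applies to $T\setminus U$, and $p(T\setminus U)\le\alpha(|z|+e)+7e$. []

Define

$$\kappa_c(a)=\begin{cases}3ha,&a\le\Delta\omega_c,\\ \big(4h+h\min\{1,a/Z_c\}\big)a,&a>\Delta\omega_c.\end{cases}$$

The ratio $\kappa_c(a)/a$ increases slowly with $a$ and never exceeds $5h$. This is what prevents the errors of light items from accumulating in heavy ones.

**Lemma 3:** In a good state the following hold.

(i) A raised or lowered item $j$ with home $c$ satisfies $p^c_j\ge-\kappa_c(a_j)$ and $0\le\beta_j\le2\mu$.

(ii) If the items of $U$ have home $c$ and are all raised or all lowered, then $p^c(U)\le5h\max\{a(U),\Delta\omega_c\}$.

(iii) Let $j$ be a non-anchor item whose predecessors are present, and let $c$ be a started scenario with $w_c\le a_j$. Replace $\beta_j$ by any value for which $p^c_j\le-\kappa_c(a_j)$. Then (7) holds for every $T$ consisting of $j$, anchors, and predecessors of $j$.

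**Proof:** We use induction along the order of the items. Assume (i) for the predecessors of $j$. We prove (iii) for $j$, then (i) for $j$, and (ii) for the sets whose last item is $j$.

*A general estimate.* Let

$$A=\max\{\Delta\omega,\min\{a_j,Z_c\}\},\qquad e=\max\{\omega,\ hA^2/(100Z_c)\}.$$

We apply Lemma 2 with $Z=4A$.

If $A=\Delta\omega$, then $e=\omega$. Take the base items of $C_c$ for $E$, with $\alpha=0$.

If $A>\Delta\omega$, take for $E$ the items of weight at most $e$ in the out-pile and the in-pile of $C_c$. By (5), each sign weighs at least $f_c(e)/20\ge20A$. These items precede $j$, since $e\le A/2$, and they have home $c$. By (i) we may use $\alpha=3h$ if $e=\omega$, and $\alpha=4h+hA/(2Z_c)$ otherwise.

In all cases,

$$\alpha+28e/A\le4h+hA/Z_c\le5h.\tag{10}$$

Consider a set $T$ of present items, each of weight at most $2A$. While its signed weight exceeds $4A$ in absolute value, remove items of that sign with total weight in $[2A,4A]$. This splits $T$ into at most $1+|a^c(T)|/(2A)$ sets, whose signed weights all have the same sign. Lemma 2 gives

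$$p(T)\le(\alpha+13e/A)\,|a^c(T)|+13e.\tag{11}$$

The estimate remains true if foreign items of any weight are added to $T$. Such an item $i$ decreases the left side by at least $6ha_i$, and the right side by at most $5ha_i$.

Hence (11) applies to every set of anchors and predecessors of $j$. Indeed, the anchors of class $c$ weigh at most $2\Delta\omega$, and the other anchors are foreign. A predecessor heavier than $A$ is heavier than $Z_c$, so by (R4) it is not in $X_c$. It is either an adjuster, or has coefficient at most $2\mu\le\rho Z_c/2$ by (i). In both cases it is foreign.

For such a set $T$, (11) gives $\beta^c(T)/\rho\le\varphi(a^c(T))$, where
$$\varphi(z)=z+(\alpha+13e/A)|z|+13e$$
is an increasing function.

*Proof of (iii) for $a_j>\Delta\omega$.* Let $T'=T-j$, so that $a^c(T')\le r-\chi_ja_j$. Using $r\le\omega\le e$, $a_j\ge A$ and (10), we get

$$\beta^c(T')/\rho\le\varphi(r-\chi_ja_j)\le-\chi_ja_j+(\alpha+28e/A)a_j\le-\chi_ja_j+\kappa_c(a_j).$$

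Item $j$ adds $\chi_ja_j+p_j$ to the left side. Thus $\beta^c(T)\le0\le s_c$.

*Proof of (iii) for $a_j\le\Delta\omega$.* Let $G$ be the set of guards of class $c$ that lie in the bucket of $j$ and have the sign of $j$. Each $i\in G$ satisfies $\chi_ja_i\le\chi_ja_j$. It also satisfies $\chi_j\beta_i\ge\chi_j\beta_j$, because $p_j\le-3ha_j$ and the two weights are within a factor $1+h$. If some $i\in G$ is not in $T$, the constraint for $T-j+i$ therefore implies the constraint for $T$.

Otherwise put $T'=T\setminus(G+j)$ and $z=r-\chi_j(a_j+a(G))$. Then $a^c(T')\le z$ and $|z|\le5\Delta\omega$. So $\beta^c(T')/\rho\le\varphi(z)\le z+78\omega$. Also $p(G)\le-h\Delta\omega+\omega$ and $p_j\le0$. Consequently

$$\beta^c(T)/\rho\le r+79\omega-h\Delta\omega\le-20\omega<0 .$$

*Proof of (i) and (ii).* Let $j$ have home $c$. Its recorded constraint belongs to some scenario $i$, and involves only $j$, anchors and predecessors of $j$. Since this constraint is tight, (iii) gives $p^i_j\ge-\kappa_i(a_j)$. If $i=c$, this is the first claim of (i). If $i\ne c$, then $i<c$ for a raised item and $i>c$ for a lowered one, and (R1) gives even $p^c_j\ge0$.

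We have $\lambda_ca_j\le\mu$, so $a_j\le Z_c$. Applying (11) to $U$ and using (10) gives $p(U)\le5h\max\{a(U),A\}$. Since $A=\max\{\Delta\omega,a_j\}$, this is (ii).

The bound $\beta_j\le2\mu$ follows from (ii) with $U=\{j\}$ if $j$ is raised, and from the first claim if $j$ is lowered. A raised item has a positive coefficient by the first claim. For a lowered item, let $T_0$ be the tight set recorded when its home was started. Then $j\notin T_0$, and (7) applied to $T_0+j$ gives $\beta_j\ge0$. []

We note two consequences. For $U$ as in (ii), apply (ii) to the items with $p^c_j>0$ and (i) to the others. This gives

$$\sum_{j\in U}|\beta_j-\rho_ca_j|\le10h\rho_ca(U)+o(1).\tag{12}$$

Also, $\omega_c/w_c$ is bounded. So there is a bounded number $C_1\ge1$, depending only on $K$ and $h$, such that every raised or lowered buffer item satisfies

$$0\le\beta_j\le C_1q_j.\tag{13}$$

We take $M'=\lceil20C_1/H\rceil$.

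**The state remains good.** We check each operation of the algorithm.

*Tilts.* Only the items of $B$, the anchors and the adjusters add dimensions to $L$, and each tilt removes one. So there are at most $k$ tilts, and at most $k-1$ have been made whenever $L\ne\{0\}$. A tilt changes a watched variable by at most $\xi/(2k)$. All tilts together therefore change it by at most $\xi/2$. This preserves goodness, provided that each $s_c$ starts at most at $3\rho_c\omega_c$.

*Starting scenario $c$.* We have $s_c/\rho_c\le r_c+\sum_j\max\{p^c_j,0\}$, where the sum runs over the present items. The anchors and adjusters contribute at most $\omega_c$ to the sum.

Every other present item has a home $i$ of smaller rank. By Lemma 3(i), it can have $p^c_j>0$ only if it is raised and $i>c$, or lowered and $i<c$. In either case (R1) gives $p^i_j\ge Ha_j/4$.

Let $U_i$ be the set of these items with home $i$. Since $5h<H/4$, Lemma 3(ii) forces $a(U_i)\le\Delta\omega_i$ and $p^i(U_i)\le\Delta\omega_i$. If $i>c$, then $p^c(U_i)\le p^i(U_i)$. If $i<c$, then $p^c(U_i)\le a(U_i)$, because the coefficients are nonnegative. Summing over $i$ gives at most $\omega_c$, by the definition of $\omega_c$. Hence $s_c\le3\rho_c\omega_c$.

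*Raising and lowering.* Let $j$ have type $c$. Its home has been started, by Steps A and E.

If $j$ is raised, its coefficient is finite. Indeed, the in-base items and the present items of the in-pile of $C_c$ weigh more than $a_j$, so some constraint of scenario $c$ contains $j$. By Lemma 3(iii), $\beta_j\ge(1-5h)\rho_ca_j$. So $j$ is foreign to every scenario $i>c$, and these scenarios are satisfied as well, again by (iii).

If $j$ is lowered, the constraint with $T=\{j\}$ bounds its coefficient from below. We have $\beta_j\le(1+5h)\rho_{c+1}a_j$, and the same argument applies to the scenarios $i\le c$.

*Adjusters.* By (6) and Lemma 3(iii), every value in $I_j$ satisfies all the started scenarios.

**The buffers close.** We claim that, after $i$ tilts, every open buffer satisfies

$$|D_c|\le\Big(\frac12+\frac i{2k}\Big)R_c .\tag{14}$$

When buffer $c$ opens, all other items of type $c$ are present. Their nominal coefficients sum to $O(1)$. Step F and (12) give $|D_c|=O(h)$, while $R_c\ge H\mu/30$. So (14) holds at that time. A tilt preserves it, by the definition of $\|d\|$.

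In Step 2(b), the coefficient of $j$ moves from $\bar\beta_j$ to a point beyond the appropriate end of $I_j$. So $D_c$ moves toward zero, and possibly past it, by at least $Hq_j/10$ and at most $C_1q_j$. The new value of $|D_c|$ is at most $\max\{|D_c|-Hq_j/10,\ C_1q_j\}$. The room decreases by $Hq_j/10$. The new room is at least $2C_1q_j$, since $M'$ items follow. Thus (14) is preserved.

In Step 2(c), $|D_c|$ becomes $\max\{|D_c|-Hq_j/10,\,0\}$, which also preserves (14). After the last item the room is zero, so $D_c=0$, as recorded.

**The numbers stay small.** Let the *size* be the maximum of $n+1$, a common denominator of the state, and the absolute values of the entries of the basis. It is polynomial at the beginning. An iteration without tilts increases it at most polynomially, and so does a single tilt. We must show that these increases do not compound.

Suppose that no tilt is available, and let $d$ be a basis vector. The two states at step length $1/\|d\|$ along $\pm d$ are good. If $\|d\|=0$, this is true for every step length, and Lemma 3(i) would force $d=0$. So $\|d\|>0$. Applying Lemma 3(i) and (13) to the two states, we find that

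$$\text{all entries of }d\text{ are at most }\|d\|\text{ in absolute value,}\qquad |d_j|\le C_1q_j\|d\|\tag{15}$$

where the second bound holds for every raised or lowered buffer item $j$.

Put $C_2=20kC_1/H$. Call an iteration *special* if it starts a scenario, opens a buffer, treats one of the last $\lceil2C_2\rceil$ items of a buffer, or makes a tilt. The adjusters are among these last items. The number of special iterations is bounded.

Any other iteration leaves the denominator unchanged, and extends each basis vector $d$ by one integer entry, to a vector $d'$. If its item $j$ is in no buffer, then $\|d'\|=\|d\|$. Indeed, no watched entry changes, and the buffer of the type of $j$, if any, is not yet open.

Suppose that $j$ is in buffer $c$, and let $Q$ be the sum of the $q_i$ over the later items of that buffer. If $\|d'\|>\|d\|$, the new maximum is attained by $D_c$. By (15),

$$\|d'\|\,\frac{HQ}{10}=2k|D_c(d')|\le\|d\|\,\frac{H(Q+q_j)}{10}+2kC_1q_j\|d'\| .$$

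Since $Q\ge2C_2q_j$, it follows that

$$\|d'\|\le\|d\|\,\frac{Q+q_j}{Q-C_2q_j}\le\|d\|\Big(\frac{Q+q_j}{Q}\Big)^{1+2C_2}.$$

These factors telescope along the buffer. Its last item has the largest $q_i$, so their product is at most $n^{1+2C_2}$.

Both $1/\xi$ and the reciprocals of the rooms of open buffers are polynomial in $n$. So $\|d\|$ is at most a polynomial in the size. By (15), the size grows only polynomially from one special iteration to the next. It is therefore polynomial throughout, and every operation can be performed by the dynamic program of Section II.

**The output.** At the end all $D_c$ vanish. By Step F and (12),

$$\beta_0=\beta(X_c)+s_c=1-F(0)+O(\mu)\qquad\text{for every }c .$$

The anchors have total coefficient $o(1)$. By $D_c=0$ and (12), each buffer has total coefficient $O(\mu)$. All these coefficients are nonnegative.

Let $\sigma\cup U$ be a feasible subset of $V$, with $\sigma\subseteq B$ and $U\cap B=\emptyset$. If $\sigma=\sigma_c$ for some $c$, the inequality $\beta(\sigma\cup U)\le\beta_0$ is one of the constraints (7). Otherwise, (3) and (12) give $\beta(U)\le F(t_\sigma)-F(0)+O(\mu)$. Then (R3) gives

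$$\beta(\sigma\cup U)\le1-F(0)-\gamma+O(\mu)<\beta_0 .$$

So the inequality is valid for $P_V$.

A raised item outside the buffers has $\beta_j\ge(1-O(\mu))v_j$. The lowered items outside the buffers have total worth at most 3, so by (12) their coefficients differ from their worths by $O(\mu)$ in total. The anchors, buffers and discarded items have total worth $O(\mu)$. Since $y\le1$ and the value of the profile is at least $1+\varepsilon$,

$$\beta y\ge(1-O(\mu))(1+\varepsilon-F(0))-O(\mu)>\beta_0 .$$

Finally, a recorded equation $\beta^c(T)=s_c$ says that $X_c\triangle T$ is tight. The substitution $s_c=\beta_0-\beta(X_c)$ identifies the pairs $(\beta,\beta_0)$ with the states in which all $D_c$ vanish. Under it, $L$ becomes the space of Proposition 2. Its dimension is at most $k$, and we have a small basis for it. []

## VI. Summary

For every fixed $\varepsilon>0$, a facet of the 0-1 knapsack polytope whose ratio $\beta y/\beta_0$ is within a factor $1-\varepsilon$ of the best can be computed in polynomial time, with polynomially bounded integer coefficients. The known hardness results for knapsack facets therefore do not obstruct approximation of $P$ by facets to any fixed accuracy.

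The exponent given by our proof grows extremely fast with $1/\varepsilon$, and the algorithm is not meant for practical use. We do not know whether the exponent can be made independent of $\varepsilon$, or whether a fully polynomial scheme exists. Our guarantee is measured by scaling about the origin, as is natural for packing problems. The corresponding question for the covering knapsack problem remains open, as does the case of two constraints.
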